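# Bandit Optimization under Strong Convexity and Lipschitz Hessian: Minimax Regret to Second Order and the Exact Regret Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy zeroth-order optimization of strongly convex functions, a Lipschitz Hessian improves the simple regret from $T^{-1/2}$ to $T^{-2/3}$. It leaves the $\sqrt T$ order of the cumulative regret unchanged, so rates alone cannot show its effect there. We determine this effect. For $M$-strongly convex functions on $\mathbb R^d$ whose Hessian is $\rho$-Lipschitz in Frobenius norm, the minimax cumulative regret is
$$d\sqrt T+\Theta\big(d^{4/3}\rho^{2/3}M^{-1}T^{1/3}\big)\qquad (T\to\infty),$$
with universal constants in every dimension. The second term is the cost of learning the curvature: we prove that the queries of any nearly optimal algorithm must themselves form an estimate of the Hessian. We also determine the tradeoff between the two kinds of regret. For $T^{-2/3}\ll\epsilon\le d/(2\sqrt T)$, simple regret $\epsilon$ costs cumulative regret $(1+o(1))(T\epsilon+d^2/(4\epsilon))$. Finally, an unknown horizon multiplies the minimax regret by a factor that tends to $\sqrt2$ as $d$ grows.

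## 1 Introduction

A zeroth-order algorithm learns about an objective function only through noisy values at points of its choice. It may be judged by its last point, through the *simple regret*, or by all of its points, through the *cumulative regret*. For smooth and strongly convex objectives, the two criteria have been studied largely separately.

1. **Simple regret.** Additional smoothness improves the exponent of $T$ (Polyak and Tsybakov, 1990). Yu et al. (2024) proved that the minimax rate under a Frobenius-Lipschitz Hessian is $d\rho^{2/3}M^{-1}T^{-2/3}$. Hong et al. (2026) found its dependence on the Hessian spectrum. Zhang et al. (2026) and Loginov et al. (2026) settled the dimension dependence for operator-norm Hölder classes.
2. **Cumulative regret.** Shamir (2013) proved an $\Omega(d\sqrt T)$ lower bound, even for quadratics. The best upper bounds are $d\sqrt T$ up to logarithms and factors depending on the condition number (see Hazan and Levy, 2014; Akhavan et al., 2020; Ito, 2020).

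Yu et al. (2024) left two questions open: the cumulative regret of their function class, and its tradeoff with the simple regret. We answer both, as summarized in Table 1.

| Quantity | Earlier work | This paper |
|---|---|---|
| Cumulative regret | Order $d\sqrt T$, up to the factors above | $d\sqrt T+\Theta(d^{4/3}\rho^{2/3}M^{-1}T^{1/3})$ |
| Cumulative regret at simple regret $\epsilon$ | Posed by Yu et al. (2024) | $(1+o(1))(T\epsilon+d^2/(4\epsilon))$ |
| Price of an unknown horizon | At most a constant, by doubling | $\sqrt2$ as $d\to\infty$ |

*Table 1: Results for unit noise variance and $T\to\infty$.*

**Summary of technical contributions.** First, we prove a stability form of the regret lower bound. Regret close to $d\sqrt T$ forces the scatter matrix of the queries to be close to $\sqrt T$ times the inverse Hessian. Second, we construct instances on which the queries that are useful for learning the Hessian are inefficient for locating the minimizer. Together, these facts show that the second term is unavoidable. Third, we give a two-stage algorithm whose sampling radius shrinks with the information collected. This schedule controls all the second-order costs at once, without a logarithmic loss.

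**Related works on regret lower bounds.** Bounding information by regret goes back at least to Rusmevichientong and Tsitsiklis (2010) and Shamir (2013). Our leading term alone follows from a short Bayesian Cramér–Rao argument of the kind used by Keskin and Zeevi (2014). The preprint arXiv:2612.11287 uses such an argument to obtain a sharp $\sqrt T$ constant in a parametric probing model. Most of our work concerns the next term, for which we know of no earlier bound. Rajaraman and Han (2026) use a hidden matrix and posterior Fisher information to prove an $\Omega(d^{4/3}\sqrt T)$ bound for general convex losses. Their matrix hides the informative region, whereas ours is a vanishing perturbation of the Hessian.

**Related works on tradeoffs and algorithms.** Tradeoffs between regret and identification or inference were studied by Bubeck et al. (2011) and Ma et al. (2026), in other models and up to constant factors. Our algorithm uses standard components: ellipsoidal gradient estimates as in Yu et al. (2024), Gaussian Hessian estimates (Balasubramanian and Ghadimi, 2022), and Newton-type stochastic approximation (Fabian, 1971).

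**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. A bar denotes an average over $t\le T$. The letters $C,c$ denote positive universal constants that may change between lines. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with the dimension and class parameters fixed, and are uniform over the class. All proofs take $T$ sufficiently large.

## 2 Problem Formulation

In round $t$, a possibly randomized algorithm chooses $x_t\in\mathbb R^d$ and observes $y_t=f(x_t)+w_t$. Given the past and $x_t$, the noise has mean zero, variance at most $1$, and tails $\mathbb P(|w_t|>s)\le2e^{-s^2/2}$. The function $f$ is twice differentiable, with minimizer $x^*$ and minimum $f^*$, and satisfies the following conditions.

- **(A1)** $\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm F}\le\rho\|x-x'\|$ for all $x,x'$.
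- **(A2)** $\nabla^2f(x)\succeq MI$ for all $x$.
- **(A3)** $\|x^*\|\le R$.
- **(A4)** $\nabla^2f(0)\preceq LI$, where $L>M$.

The first three are the conditions of Yu et al. (2024). Without (A4), the first query already has unbounded worst-case regret. Neither $L$ nor $R$ will appear in the two leading terms.

Define
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(f(x_t)-f^*\big),\qquad \mathfrak C(T)=\inf_{\mathcal A}\sup\mathrm{Reg}_T,$$
where the supremum is over admissible functions and noises. Let $\mathfrak C(T,\epsilon)$ be the same infimum over algorithms satisfying $\sup\mathbb E[f(x_T)-f^*]\le\epsilon$. Set
$$\kappa=\rho M^{-3/2},\qquad K=d^{4/3}\kappa^{2/3}T^{1/3},\qquad \epsilon_*=d\kappa^{2/3}T^{-2/3}.$$
Thus $\epsilon_*$ is the simple-regret rate of Yu et al. (2024).

## 3 Main Results

All statements hold for every fixed $d,\rho,M,R,L$. The lower bounds use standard Gaussian noise.

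**Theorem 3.1.** *The minimax cumulative regret satisfies*
$$\limsup_{T\to\infty}\frac{\mathfrak C(T)-d\sqrt T}{T^{1/3}}\le C\,\frac{d^{4/3}\rho^{2/3}}{M}.$$

**Theorem 3.2.** *Conversely,*
$$\liminf_{T\to\infty}\frac{\mathfrak C(T)-d\sqrt T}{T^{1/3}}\ge c\,\frac{d^{4/3}\rho^{2/3}}{M}.$$

**Theorem 3.3.** *There is a universal $C$ such that, uniformly over $C\epsilon_*\le\epsilon\le d/(2\sqrt T)$,*
$$T\epsilon+\frac{d^2}{4\epsilon}-O(1)\ \le\ \mathfrak C(T,\epsilon)\ \le\ \Big(1+C\frac{\epsilon_*^3}{\epsilon^3}+o(1)\Big)\Big(T\epsilon+\frac{d^2}{4\epsilon}\Big).$$

The frontier is therefore exact when $\epsilon\gg\epsilon_*$, and tight up to a universal factor down to $C\epsilon_*$. Reaching simple regret $C\epsilon_*$ costs cumulative regret of order $dM\rho^{-2/3}T^{2/3}$. For $\epsilon\ge d/(2\sqrt T)$, monotonicity gives $\mathfrak C(T,\epsilon)=(1+o(1))d\sqrt T$.

**Theorem 3.4.** *Let $\alpha_d$ be the infimum of $\limsup_{T\to\infty}T^{-1/2}\sup\mathrm{Reg}_T$ over algorithms that do not know $T$. Then*
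$$\sqrt2\,d-C\sqrt{d\log(2d)}\le\alpha_d\le\sqrt2\,d.$$

Appendix A extends Theorems 3.1 and 3.2 to other matrix norms. Theorems 3.3 and 3.4 are proved in Appendix D.

## 4 Proof Ideas for Theorem 3.1

The following heuristic explains both terms. For a quadratic with Hessian $H$, exploration with scatter matrix $\Sigma$ costs $\frac12\mathrm{Tr}(H\Sigma)$ and leaves simple regret $\frac12\mathrm{Tr}(H\Sigma)^{-1}$. The total over $T$ rounds is minimized at $\Sigma=\sqrt TH^{-1}$, where it equals $d\sqrt T$. A relative Frobenius error $\eta$ in $H$ adds about $\sqrt T\eta^2$. Reaching this accuracy requires sampling within radius $\eta/\kappa$, which costs about $\kappa^2d^4/\eta^4$. These two costs balance at $K$.

### 4.1 The Algorithm

**Algorithm 1: HessianEst$(x,P,s,n)$.** Repeat the following $n$ times. Draw $\zeta\sim N(0,I)$, observe $y_\pm$ at $x\pm\sqrt sP^{-1/2}\zeta$ and $y_0$ at $x$, and form
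$$\frac{y_++y_--2y_0}{2s}\,P^{1/2}(\zeta\zeta^\top-I)P^{1/2}.$$
Return the average.

**Algorithm 2.** The input includes an information target $J\in[\sqrt T,(T/\kappa)^{2/3}]$.

*The bootstrapping stage.*

1. Starting at $0$, take $\lceil\log^3T\rceil$ gradient steps of size $1/\log T$, projecting onto $\{\|x\|\le R\}$. Estimate each partial derivative by averaging $\lceil T^{0.3}\rceil$ central differences of radius $T^{-0.05}$. Call the result $z_0$.
2. Let $P=\text{HessianEst}(z_0,MI,T^{-0.1},\lceil T^{0.3}\rceil)$.
3. Let $\hat H=\text{HessianEst}(z_0,P,d^{1/3}\kappa^{-4/3}T^{-1/6},\lceil\kappa^2\sqrt T\rceil)$.

*The final stage.* Set $j_0=T^{1/6}$ and
$$r(j)=\max\big\{(d/(\kappa j))^{1/3},\,(2dJ/T)^{1/2}\big\}.$$
For $k=1,2,\dots$, while $j_{k-1}<J$:

4. Set $r_k=r(j_{k-1})$, $q_k=2r_k^2/d$ and $j_k=j_{k-1}+q_k$.
5. Draw a uniform unit vector $u_k$ and observe $y_\pm$ at $z_{k-1}\pm r_k\hat H^{-1/2}u_k$. Set
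$$g_k=\frac d{2r_k}(y_+-y_-)u_k,\qquad z_k=z_{k-1}-\frac{q_k}{j_k}\hat H^{-1/2}g_k.$$

After the last step $N$, query $z_N$ in all remaining rounds.

*Safeguard.* If $P$ or $\hat H$ has an eigenvalue below $M/2$, or an update gives $\|z_k\|>R+1$, set the current iterate and all later iterates and queries to $0$.

Since $q_k\ge4J/T$, the $N$ steps use at most $T/2+2$ rounds. The safeguard keeps all queries after the bootstrapping stage bounded.

### 4.2 Guarantees for the Two Stages

Write $H=\nabla^2f(x^*)$, $A=\hat H^{-1/2}H\hat H^{-1/2}$ and $e_k=\hat H^{1/2}(z_k-x^*)$. The next two propositions are proved in Appendix B.

**Proposition 4.1.** *The bootstrapping stage uses $O(\sqrt T)$ rounds and has expected regret at most $CK$. It determines an event $\mathcal E$ of probability $1-O(T^{-10})$ on which it does not trigger the safeguard, $\|z_0-x^*\|\le T^{-0.09}$, and $\|\hat H-H\|_{\rm F}\le T^{-0.04}$. Moreover,*
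$$\mathbb E\big[\mathbf 1_{\mathcal E}\|A-I\|_{\rm F}^2\big]\le CK/\sqrt T.$$

**Proposition 4.2.** *Condition on any bootstrapping outcome in $\mathcal E$, and put*
$$B_k=2(j_0/j_k)^{0.9}\|e_0\|+C\kappa\,r(j_k)^2/\sqrt d.$$
*Uniformly in $J$ and $0\le k\le N$,*
$$\mathbb E\,e_k^\top Ae_k\le\frac{\mathrm{Tr}\big(A(2A-I)^{-1}\big)+C\kappa d\,r(j_k)}{j_k}+2B_k^2,\tag{1}$$
$$\|\mathbb Ee_k\|\le B_k+o(j_k^{-1/2}),\qquad\mathbb E\|e_k\|^3=O(j_k^{-3/2}).\tag{2}$$
*The expected regret of the first $k$ steps is at most*
$$\tfrac12(j_k-j_0)\mathrm{Tr}A+C\kappa d\,j_kr(j_k).\tag{3}$$

Because $\|e_0\|\sqrt{j_0}=o(1)$, the definition of $r(j)$ gives
$$B_k\le o(j_k^{-1/2})+C\kappa\sqrt d\,J/T\le C\sqrt{d/j_k}.\tag{4}$$

*Proof of Theorem 3.1.* Take $J=\sqrt T$. Then $\kappa dJr(J)=K$ and $TB_N^2\le O(T^{0.22})+CK/d$. Each query at $z_N$ costs $\frac12e_N^\top Ae_N+O(\|e_N\|^3)$. On $\mathcal E$, (1)–(3) therefore bound the regret after bootstrapping by
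$$\frac{\sqrt T}2\mathrm{Tr}\big(A+A(2A-I)^{-1}\big)+CK.$$
The terms linear in $A-I$ cancel, since
$$\lambda+\frac{\lambda}{2\lambda-1}=2+\frac{2(\lambda-1)^2}{2\lambda-1}.$$
The bound is thus at most $d\sqrt T+2\sqrt T\|A-I\|_{\rm F}^2+CK$. Take expectations and apply Proposition 4.1. The event $\mathcal E^c$ adds $O(T^{-9})$. ∎

## 5 Proof Ideas for Theorem 3.2

Fix $h\in(M,L)$ with $h\le2M$, and rescale the domain by $\sqrt h$. It then suffices to construct functions whose minimizer is $o(1)$, and whose Hessian is uniformly $I+o(1)$ and $(\kappa/3)$-Lipschitz in Frobenius norm.

### 5.1 The Hard Instances

For a small universal $c_0$ and a large universal $\Lambda$, set
$$r=\Lambda d^{2/3}\kappa^{-2/3}T^{-1/12},\qquad\eta^2=\frac K{\Lambda\sqrt T},\qquad b=\frac{c_0\kappa r^2}{\sqrt d}.$$
These choices satisfy
$$\frac\eta r=\kappa\Lambda^{-3/2},\qquad\frac{d^4}{r^2\eta^2}=\frac K\Lambda,\qquad\frac{d^2}{b^2}=\frac K{c_0^2\Lambda^4d}.\tag{5}$$
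Let $\psi(u)=1-e^{-\|u\|^2/r^2}$. For a symmetric matrix $G$, put $H=I+G$ and
$$f(x)=\gamma+F(x-\theta),\qquad F(u)=\tfrac12u^\top Hu+\psi(u)\Big(\xi^\top u-b\|u\|-\tfrac12u^\top Gu\Big).$$
The matrix $G$ is visible only within distance about $r$ of $\theta$. At larger distances, a shift of $\theta$ is nearly cancelled by an equal shift of $\xi$. The term $-b\|u\|$ prevents the algorithm from profiting from the asymmetry that $\xi$ creates.

The *cosine prior* on $[-a,a]$ has density $a^{-1}\cos^2(\pi x/2a)$. It is log-concave, with Fisher information $\pi^2/a^2$. Draw the parameters independently:

- $\gamma\sim N(0,1)$.
- Each $\theta_i$ has the cosine prior with $a=T^{-1/7}$.
- Each $\xi_i$ has the cosine prior with $a=b/\sqrt d$.
- With $\tau=\eta/d$, the density of $G$ is proportional to $\omega(G)^2e^{-\|G\|_{\rm F}^2/(2\tau^2)}$, where $\omega(G)=(1-\|G\|/(4\tau\sqrt d))_+$.

In particular, $\|\xi\|\le b$, $\|G\|\le4\eta/\sqrt d$ and $\|G\|_{\rm F}\le4\eta$.

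**Proposition 5.1.** *For small enough $c_0$ and all large enough $\Lambda$, each instance has minimizer $\theta$ and Hessian $H$ there. Its Hessian is uniformly $I+o(1)$ and is $\kappa/(3\sqrt d)$-Lipschitz in operator norm.*

### 5.2 Two Unavoidable Costs

Expectations now include the prior. We may assume $\mathrm{Reg}_T\le2d\sqrt T$, since otherwise there is nothing to prove. Writing $u_t=x_t-\theta$, this gives
$$\mathbb E\sum_t\|u_t\|^2=O(\sqrt T).\tag{6}$$
Let $\mathcal G$ be generated by the data and $G$, and let $\partial=\nabla_\theta+\nabla_\xi$. Let $S$ be the result of applying $\partial$ to the log-density of $(\theta,\xi)$ given $\mathcal G$. With $T'=T^2/(T+1)$, define
$$\mathcal I=\mathbb E[SS^\top\mid\mathcal G],\qquad\mathcal J=H^{-1/2}\mathcal IH^{-1/2}/\sqrt{T'},$$
$$Y=\mathbb E\sum_t\psi(u_t)\|u_t\|^2,\qquad V=\mathbb E\min\{1,\|\mathcal J-I\|_{\rm F}^2\}.$$
Here $Y$ measures distant exploration, and $V$ measures how far the collected information is from its optimal value.

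**Proposition 5.2.** *Every such algorithm satisfies*
$$\mathrm{Reg}_T\ge d\sqrt T+\frac Y3+\frac{\sqrt T}6V-\frac{\pi^2K}{c_0^2\Lambda^4}-o(K+Y).$$

**Proposition 5.3.** *If $Y\le20K/\Lambda$, then $V\ge\eta^2/400$.*

The three propositions are proved in Appendix C, with estimates uniform over algorithms.

*Proof of Theorem 3.2.* By Proposition 5.3, $Y/4+\sqrt TV/6\ge K/(2400\Lambda)$. Proposition 5.2 then gives
$$\mathrm{Reg}_T-d\sqrt T\ge K\Big(\frac1{2400\Lambda}-\frac{\pi^2}{c_0^2\Lambda^4}-o(1)\Big).$$
A large universal $\Lambda$ makes the constant positive. By Proposition 5.1, the prior is supported on the class. ∎

## 6 Conclusion and Future Work

The Lipschitz constant of the Hessian governs the second term of the cumulative regret and the endpoint of the regret tradeoff. Away from that endpoint, the tradeoff depends only on the dimension, the horizon and the noise level. Our results are asymptotic in $T$, and we have not optimized the horizon at which they take effect. The exact coefficient of $T^{1/3}$ and the value of $\alpha_d$ in fixed dimension remain open.

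## A Other Smoothness Conditions

Suppose (A1) uses the Schatten-$p$ norm with $2\le p\le\infty$. Then the Frobenius condition holds with $\rho'=d^{1/2-1/p}\rho$. Conversely, by Proposition 5.1 the hard instances for $\rho'$ have operator-norm constant at most $\rho'/\sqrt d$, and hence Schatten-$p$ constant at most $\rho$. Theorems 3.1 and 3.2 therefore give
$$\mathfrak C(T)=d\sqrt T+\Theta\big(d^{\frac53-\frac2{3p}}\rho^{2/3}M^{-1}T^{1/3}\big),$$
again with universal constants. For the operator norm, the dimension factor is $d^{5/3}$.

## B Remaining Details for Theorem 3.1

We use Burkholder's inequality in the following form. For martingale differences $D_i$ in a fixed finite-dimensional space and fixed $p\ge2$,
$$\Big\|\sum_iD_i\Big\|_{L^p}=O\Big(\big(\textstyle\sum_i\|D_i\|_{L^p}^2\big)^{1/2}\Big).$$

### B.1 Proof of Proposition 4.1

On the ball of radius $R$, the Hessian lies between $MI$ and $(L+\rho R)I$. An exact projected gradient step thus contracts the distance to $x^*$ by the factor $1-M/\log T$. Each gradient estimate has bias $O(T^{-0.1})$ and noise of $L^p$ norm $O(T^{0.05-0.15})$. Summing the geometric series gives $\|z_0-x^*\|_{L^p}=O(T^{-0.1})$ for every fixed $p$.

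Now consider HessianEst with bounded $x$, $P\succeq MI/2$ and $s=o(1)$. Let $\tilde H$ be its output, and put $\Delta=P^{-1/2}(\tilde H-H)P^{-1/2}$. The function $g(v)=f(x+P^{-1/2}v)$ has a $3\kappa$-Lipschitz Hessian in Frobenius norm.

By Gaussian integration by parts, each summand, conjugated by $P^{-1/2}$, has conditional mean $\mathbb E\nabla^2g(\sqrt s\zeta)$. So $\Delta$ has bias at most $3\kappa\sqrt{ds}+O(\|x-x^*\|)$. The noiseless part of a conjugated summand has $L^p$ norm $O(1)$. Its noise part has mean squared Frobenius norm at most $6(d^2+d)/(4s^2)$. Hence
$$\mathbb E\|\Delta\|_{\rm F}^2\le C\Big(\kappa^2ds+\frac{d^2}{ns^2}\Big)+O(\|x-x^*\|^2),\tag{7}$$
$$\|\Delta\|_{L^p}=O\Big(\sqrt s+\frac1{s\sqrt n}+\|x-x^*\|\Big).\tag{8}$$
Taylor expansion at $x^*$ bounds the expected regret of the call by
$$n\big(s\,\mathrm{Tr}(P^{-1}H)+O(s^{3/2}+\|x-x^*\|^2)\big).\tag{9}$$

Let $\mathcal E$ be the event that $\|z_0-x^*\|\le T^{-0.09}$ and that $P$ and $\hat H$ are both within $T^{-0.04}$ of $H$ in Frobenius norm. Conditionally on the preceding steps succeeding, (8) is $O(T^{-0.05})$ in step 2 and $O(T^{-1/12})$ in step 3. Markov's inequality with large $p$ gives $\mathbb P(\mathcal E^c)=O(T^{-10})$.

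Steps 1 and 2 cost $O(T^{0.3}\log^3T)=o(K)$. When they succeed, step 3 has $\mathrm{Tr}(P^{-1}H)\le2d$ and $\|z_0-x^*\|^2=o(s)$. Then (9) is at most $Cnds\le CK$, and (7) is at most $CK/\sqrt T$. When they fail, step 3 has conditional expected regret $O(\sqrt T)$, which contributes negligibly. Finally, $\|A-I\|_{\rm F}\le2\|\Delta\|_{\rm F}$ on $\mathcal E$, since $P\preceq2\hat H$ there. ∎

### B.2 Proof of Proposition 4.2

**The schedule.** The radii are nonincreasing and uniformly $o(1)$. Since $j^{1/3}r(j)$ is nondecreasing and $j_l\le2j_{l-1}$, we have $r_l\le2r(j_k)(j_k/j_l)^{1/3}$ for $l\le k$. Comparison with an integral gives, for $a,\nu\ge0$ with $a/3+\nu\le0.95$,
$$\sum_{l=1}^kq_lr_l^a(j_k/j_l)^\nu\le Cj_kr(j_k)^a.\tag{10}$$

**One step.** Let $\Phi(e)=f(x^*+\hat H^{-1/2}e)-f^*$. Then $\nabla\Phi(0)=0$, $\nabla^2\Phi(0)=A$, and $\nabla^2\Phi$ is $3\kappa$-Lipschitz. By the divergence theorem, the conditional mean of $g_k$ is $\mathbb E_v\nabla\Phi(e_{k-1}+r_kv)$, with $v$ uniform in the unit ball.

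Theorem 4.1 of Yu et al. (2024) states that this spherical estimator has bias at most $\rho_0r^2\sqrt d/(2(d+2))$ at radius $r$, when the Hessian is $\rho_0$-Lipschitz in Frobenius norm. Thus the deterministic vector $b_k=\mathbb E_v\nabla\Phi(r_kv)$ satisfies $\|b_k\|\le2\kappa r_k^2/\sqrt d$.

When $\|e_{k-1}\|\le r_k$, we can therefore write
$$g_k=Ae_{k-1}+b_k+\Delta_k+W_k,\qquad\|\Delta_k\|\le6\kappa r_k\|e_{k-1}\|,$$
where $W_k$ is a martingale difference. The noiseless part of $y_+-y_-$ is $O(r_k^2)$, and $\mathbb Eu_ku_k^\top=I/d$. So $W_k$ has conditional covariance at most $(1+O(r_k^4))I/q_k$ and conditional $L^p$ norm $O(q_k^{-1/2})$.

**An auxiliary recursion.** Let $\chi_k$ indicate that the safeguard has not been triggered before step $k$ and that $\|e_{l-1}\|\le r_l$ for all $l\le k$. Set $\tilde e_0=e_0$ and
$$\tilde e_k=\tilde e_{k-1}-\frac{q_k}{j_k}\big(A\tilde e_{k-1}+b_k+\chi_k\Delta_k+\chi_kW_k\big).$$
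When $\chi_k=1$, we have $\tilde e_{k-1}=e_{k-1}$. Define
$$\Pi_{lk}=\prod_{i=l+1}^k\Big(I+\frac{q_i}{j_{i-1}}(I-A)\Big).$$
Solving the recursion gives $\tilde e_k=\beta_k+m_k+\zeta_k$, where
$$j_k\beta_k=\Pi_{0k}j_0e_0-\sum_{l\le k}q_l\Pi_{lk}b_l,$$
$$j_km_k=-\sum_{l\le k}q_l\Pi_{lk}\chi_lW_l,\qquad j_k\zeta_k=-\sum_{l\le k}q_l\Pi_{lk}\chi_l\Delta_l.$$

Every eigenvalue $\mu$ of $I-A$ has $|\mu|\le0.1$. With $\delta_i=q_i/j_{i-1}$, we have $\log(1+\mu\delta_i)\le\mu\log(1+\delta_i)+\delta_i^2$ and $\sum_{i>l}\delta_i^2\le2q_{l+1}/j_l$. The corresponding eigenvalue of $\Pi_{lk}$ is therefore positive and at most
$$(1+q_{l+1})(j_k/j_l)^\mu.\tag{11}$$

**The three terms.** First, (10) and (11) give $\|\beta_k\|\le B_k$.

Next, both $q_l$ and $r_l^4$ are $o(r_l)$. Hence the coordinate of $m_k$ along an eigenvector with eigenvalue $\mu$ has second moment at most
$$\frac1{j_k^2}\sum_{l\le k}q_l(1+\kappa r_l)(j_k/j_l)^{2\mu}\le\frac1{j_k}\Big(\frac1{1-2\mu}+C\kappa r(j_k)\Big).\tag{12}$$
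Here we used (10) and $q_lj_l^{-2\mu}\le(1+q_l)\int_{j_{l-1}}^{j_l}j^{-2\mu}\,dj$. Burkholder's inequality also gives $\|m_k\|_{L^p}=O(j_k^{-1/2})$.

Finally, let $\Gamma_p=\max_k\sqrt{j_k}\|\tilde e_k\|_{L^p}$, which is finite. Applying (10) with $a=1$ and $\nu=0.6$ yields
$$\|\zeta_k\|_{L^p}\le C\kappa r(j_k)\Gamma_p/\sqrt{j_k}.\tag{13}$$
Since $\kappa r(j_k)=o(1)$, these bounds and (4) imply $\Gamma_2\le C\sqrt d$ and $\Gamma_p=O(1)$.

**Conclusion.** We have $1/(r(j_k)\sqrt{j_k})=O(T^{-1/36})$. By Markov's inequality and a union bound, $\|\tilde e_k\|\le r(j_k)$ for all $k$ with probability $1-O(T^{-10})$. On this event the safeguard is never triggered and $e_k=\tilde e_k$ throughout. The complement is negligible in all the claimed bounds, because $e_k$ is bounded and $\tilde e_k$ has bounded moments.

The vector $\beta_k$ is deterministic and $m_k$ is centered, so their cross term has mean zero. By (13), the terms of $\mathbb E\tilde e_k^\top A\tilde e_k$ involving $\zeta_k$ total at most $C\kappa d\,r(j_k)/j_k$. Summing (12) with weights $1-\mu$ proves (1). The same estimates prove (2).

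By Taylor expansion, the expected regret of step $k$ is at most
$$\mathbb E\,e_{k-1}^\top Ae_{k-1}+\frac{r_k^2}d\mathrm{Tr}A+C\kappa r_k^3.$$
The first term is at most $Cd/j_{k-1}\le C\kappa r_k^3$. Substituting $r_k^2=dq_k/2$ and applying (10) proves (3). ∎

## C Remaining Details for Theorem 3.2

### C.1 A Posterior Identity

**Lemma C.1.** *Let $f=\gamma+\phi(\cdot;\vartheta)$, where $\gamma\sim N(0,1)$, the independent parameter $\vartheta$ has a product cosine density $p_0$, and $\phi$ is $C^2$ in $\vartheta$. Let the noise be standard Gaussian, and let $\mathcal D$ denote the data. For a vector $\partial$ of fixed directional derivatives in $\vartheta$, put*
$$S=\partial\log p(\vartheta\mid\mathcal D),\qquad s_t=-\partial\phi(x_t;\vartheta),\qquad Q=-\partial\partial^\top\log p_0,$$
$$\hat\gamma=\frac1{T+1}\sum_t(\gamma+w_t),\qquad Z=\sum_t(\gamma+w_t-\hat\gamma)\,\partial s_t^\top.$$
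*Then $\mathbb E[Sg^\top\mid\mathcal D]=-\mathbb E[\partial g^\top\mid\mathcal D]$ for every vector $g(\vartheta,\mathcal D)$ that is $C^1$ in $\vartheta$, and*
$$\mathbb E[SS^\top\mid\mathcal D]=\mathbb E\Big[Q+\sum_ts_ts_t^\top-T'\bar s\bar s^\top+Z\ \Big|\ \mathcal D\Big].\tag{14}$$

*Proof.* The algorithm's sampling kernels do not depend on the parameters. Put $\varrho_t=y_t-\phi(x_t;\vartheta)$. Integrating out $\gamma$ gives
$$p(\vartheta\mid\mathcal D)\propto p_0(\vartheta)\exp\Big(-\frac12\sum_t\varrho_t^2+\frac{(\sum_t\varrho_t)^2}{2(T+1)}\Big).$$
This density and its gradient vanish on the boundary of the parameter box. Integration by parts gives the first identity, and also $\mathbb E[SS^\top\mid\mathcal D]=-\mathbb E[\partial S^\top\mid\mathcal D]$. Differentiate twice using $\partial\varrho_t=s_t$, and then substitute $\varrho_t=\gamma+w_t$. ∎

### C.2 Proof of Proposition 5.1

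We have $F(u)=\frac12\|u\|^2+r\phi_1(u/r)+r^2\phi_2(u/r)$, where
$$\phi_1(v)=(1-e^{-\|v\|^2})(\xi^\top v-b\|v\|),\qquad\phi_2(v)=\tfrac12e^{-\|v\|^2}v^\top Gv.$$
For $i\le3$ and $v\ne0$, the $i$th derivative of $\xi^\top v-b\|v\|$ has multilinear operator norm at most $Cb\|v\|^{1-i}$. The factor $1-e^{-\|v\|^2}$ vanishes to second order at $0$, and its derivatives have Gaussian decay.

The product rule therefore bounds the second and third derivatives of $\phi_1$ by $Cb$ away from $0$. It also shows that $\phi_1$ is $C^2$, with zero gradient and Hessian at $0$. The second and third derivatives of $\phi_2$ are bounded by $C\|G\|$.

Hence $\|\nabla^2F-I\|\le C(b/r+\|G\|)=o(1)$. By (5), the operator-norm Lipschitz constant of $\nabla^2F$ is at most
$$C(b/r^2+\|G\|/r)\le C(c_0+4\Lambda^{-3/2})\kappa/\sqrt d.$$
Finally, $\nabla F(0)=0$ and $\nabla^2F(0)=H$. ∎

### C.3 Proof of Proposition 5.2

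Apply Lemma C.1 conditionally on $G$, with $\vartheta=(\theta,\xi)$. Then $s_t=s(u_t)$, where $s(u)=\nabla F(u)-\psi(u)u$. The matrix $Q$ is diagonal and nonnegative, and (5) gives
$$\mathbb E\,\mathrm{Tr}Q=\pi^2dT^{2/7}+\frac{\pi^2d^2}{b^2}\le\frac{\pi^2K}{c_0^2\Lambda^4}+o(K).\tag{15}$$

**Step 1: the cost of one query.** Put $F_1=\psi\cdot(\xi^\top u-b\|u\|)$ and $F_2=-\frac12\psi\,u^\top Gu$. Write $s=Hu+v$, so that $v=\nabla F_1+\nabla F_2-\psi u$.

We have $\|u\|\|\nabla\psi\|=u^\top\nabla\psi\le2\psi$ and $\psi\le\min\{1,\|u\|^2/r^2\}$. Thus $\|\nabla F_1\|\le6b\psi$ and $\|\nabla F_2\|\le2\|G\|\psi\|u\|$. Since $b/r$ and $\|G\|$ are $o(1)$,
$$\|v\|\le6\psi\cdot(\|u\|+b),\qquad\|v\|^2\le(1+o(1))\psi\|u\|^2.\tag{16}$$
Expanding the square gives
$$F-\tfrac12s^\top H^{-1}s=\sum_{i=1}^2(F_i-u^\top\nabla F_i)+\psi\|u\|^2-\tfrac12v^\top H^{-1}v.$$
By homogeneity, the $i=1$ term equals $(u^\top\nabla\psi)(b\|u\|-\xi^\top u)$, which is nonnegative. The $i=2$ term is at least $-3\|G\|\psi\|u\|^2$. Therefore, for all $u$,
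$$F(u)\ge\tfrac12s(u)^\top H^{-1}s(u)+\tfrac13\psi(u)\|u\|^2.\tag{17}$$

**Step 2: the nonlinear terms.** Differentiation gives $\partial s_t^\top=-H+N_t$, with
$$N_t=H-\nabla^2F(u_t)+2\big(\psi(u_t)I+u_t\nabla\psi(u_t)^\top\big).$$
Hence $\|N_t\|\le\kappa\|u_t\|+6\psi(u_t)$. Put $\mathcal N^2=\mathbb E\sum_t\|N_t\|^2$. By (6) and $\psi^2\le\psi\|u\|^2/r^2$,
$$\mathcal N=O(T^{1/4}+T^{1/12}\sqrt Y)=o(K+Y).$$
We can write
$$Z=-\hat\gamma H+\sum_tw_tN_t+(\gamma-\hat\gamma)\sum_tN_t.$$
The middle sum is a martingale, and $\mathbb E(\gamma-\hat\gamma)^2=1/(T+1)$. Orthogonality of the increments and Cauchy–Schwarz yield
$$\mathbb E\|Z\|+\sqrt T\,\mathbb E\|\bar N\|=O(1+\mathcal N)=o(K+Y).\tag{18}$$

**Step 3: stability.** Let $X=T'^{-1/4}H^{-1/2}S$ and $X'=T'^{1/4}H^{-1/2}\bar s$. Identity (14) gives
$$\mathbb E\sum_ts_t^\top H^{-1}s_t=\sqrt{T'}\,\mathbb E\big[\mathrm{Tr}\mathcal J+\|X'\|^2\big]-\mathbb E\,\mathrm{Tr}\big(H^{-1}(Q+Z)\big).\tag{19}$$
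By definition, $\mathbb E[XX^\top\mid\mathcal G]=\mathcal J$. The first identity of Lemma C.1, with $g=\bar s$, gives
$$\mathbb E[XX'^\top\mid\mathcal G]=I-H^{-1/2}\mathbb E[\bar N\mid\mathcal G]H^{-1/2}.$$
The matrix $W=2(I+\mathcal J)^{-1}$ is $\mathcal G$-measurable and has norm at most $2$. From $\|X'-WX\|^2\ge0$, we obtain
$$\mathrm{Tr}\mathcal J+\mathbb E[\|X'\|^2\mid\mathcal G]\ge\mathrm{Tr}(\mathcal J+2W-W^2\mathcal J)-O\big(\mathbb E[\|\bar N\|\mid\mathcal G]\big).$$
An eigenvalue $\lambda\ge0$ of $\mathcal J$ contributes to the last trace the amount
$$\lambda+\frac4{(1+\lambda)^2}=2+\frac{(\lambda-1)^2(\lambda+2)}{(1+\lambda)^2}\ge2+\frac13\min\{1,(\lambda-1)^2\}.$$
Consequently,
$$\mathbb E\big[\mathrm{Tr}\mathcal J+\|X'\|^2\big]\ge2d+V/3-O(\mathbb E\|\bar N\|).$$
Insert this into (19), and sum (17) over the queries. Bounds (15) and (18), together with $\|H^{-1}\|\le2$ and $\sqrt{T'}=\sqrt T-o(1)$, finish the proof. ∎

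### C.4 Proof of Proposition 5.3

**Step 1: $G$ cannot be estimated accurately.** Let $D=d(d+1)/2$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathbb E\|\hat G-G\|_{\rm F}^2\ge\frac{D^2}{I_{\rm prior}+I_{\rm data}},$$
where the denominator contains the traces of the prior Fisher information and the expected data Fisher information. We apply it with $\theta,\xi,\gamma$ revealed. It applies because the prior density is Lipschitz and compactly supported, and the Gaussian observation means are affine in $G$ with bounded gradient.

Under the Gaussian law without the factor $\omega^2$, $G$ is $\tau$ times the symmetric part of a standard Gaussian matrix. There $\mathbb E\|G\|\le2\tau\sqrt d$, so $\mathbb E\omega^2\ge1/4$. Writing Fisher information as $4\int\|\nabla\sqrt p\|^2$ and using $\|\nabla\omega\|_{\rm F}\le1/(4\tau\sqrt d)$, we get
$$I_{\rm prior}\le32\Big(\frac1{16d\tau^2}+\frac D{4\tau^2}\Big)\le\frac{10D}{\tau^2}.$$
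Also $\nabla_GF(u)=\frac12(1-\psi)uu^\top$, whose squared Frobenius norm is at most $r^2\psi\|u\|^2/4$. By (5) and the hypothesis on $Y$,
$$I_{\rm data}\le r^2Y/4\le5d^2/\tau^2\le10D/\tau^2.$$
Thus every estimator satisfies
$$\mathbb E\|\hat G-G\|_{\rm F}^2\ge D\tau^2/20\ge\eta^2/40.\tag{20}$$

**Step 2: the queries determine the information.** The scatter matrix
$$\Sigma=\sum_t(x_t-\bar x)(x_t-\bar x)^\top=\sum_tu_tu_t^\top-T\bar u\bar u^\top$$
is observed. Put $\mathcal J_0=H^{1/2}\Sigma H^{1/2}/\sqrt{T'}$ and $v_t=s_t-Hu_t$. By (14), $\mathcal I-H\Sigma H=\mathbb E[\Xi\mid\mathcal G]$ for a matrix $\Xi$ with
$$\|\Xi\|\le\|Q\|+\|Z\|+\|\bar s\|^2+C\sum_t\big(\|u_t\|\|v_t\|+\|v_t\|^2\big)+CT\|\bar u\|\|\bar v\|.\tag{21}$$
Let $U=\sum_t\psi(u_t)(\|u_t\|+b)^2$. Then
$$\mathbb EU\le2Y+2(b/r)^2\,\mathbb E\sum_t\|u_t\|^2=O(T^{1/3}).$$
By (16), the sum in (21) is at most $CU$. With (6), (15) and (18), every term of (21) except the last has expectation $O(T^{1/3})$.

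For the last term, consider the observed event $\mathcal B=\{\sum_t\|x_t\|^2\le T^{3/4}\}$. Since $\mathbb E\sum_t\|x_t\|^2=O(T^{5/7})$, its probability tends to one. On $\mathcal B$, we have $\sum_t\|u_t\|^2=O(T^{3/4})$. So (16) and Cauchy–Schwarz give
$$T\|\bar v\|^2\le\frac{36U}T\sum_t\psi(u_t)\le\frac{36U}{Tr^2}\sum_t\|u_t\|^2=O(T^{-1/12})\,U.$$
Together with (6), this yields $\mathbb E[\mathbf 1_{\mathcal B}T\|\bar u\|\|\bar v\|]=O(T^{3/8})$. Because $\mathcal B\in\mathcal G$,
$$\mathbb E\big[\mathbf 1_{\mathcal B}\|\mathcal J-\mathcal J_0\|_{\rm F}\big]=O(T^{-1/8})=o(\eta).$$
Hence $\|\mathcal J-\mathcal J_0\|_{\rm F}/\eta\to0$ in probability.

**Step 3: an estimator built from the queries.** Let $\hat G$ be the projection of $\sqrt{T'}\Sigma^{-1}-I$ onto the Frobenius ball of radius $4\eta$. Take $\hat G=0$ if $\Sigma$ is singular. Since
$$\sqrt{T'}\Sigma^{-1}-H=H^{1/2}(\mathcal J_0^{-1}-I)H^{1/2},$$
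its error is at most $3\|\mathcal J_0-I\|_{\rm F}$ whenever $\|\mathcal J_0-I\|_{\rm F}\le1/2$. Its error is also always at most $8\eta=o(1)$. It follows that
$$\|\hat G-G\|_{\rm F}\le3\min\{1,\|\mathcal J-I\|_{\rm F}\}+\min\{8\eta,3\|\mathcal J-\mathcal J_0\|_{\rm F}\}.$$
By Step 2, the last term has $L^2$ norm $o(\eta)$. Now (20) gives $3\sqrt V\ge\eta/\sqrt{40}-o(\eta)$, so $V\ge\eta^2/400$. ∎

## D Proofs of Theorems 3.3 and 3.4

### D.1 A Lower Bound for Quadratics

Rescale the domain by $\sqrt M$, and take $f(x)=\gamma+\frac12\|x\|^2-\theta^\top x$. Let $\gamma\sim N(0,1)$, and give the $\theta_i$ independent cosine priors with $a=R\sqrt{M/d}$. This prior does not depend on $T$. Let $\hat\theta_t$ be the posterior mean after $t$ rounds, and put $p_t=\mathbb E\|\theta-\hat\theta_t\|^2$.

**Lemma D.1.** *If the Bayes regret is at most $T$, then for $k\le d$ and $0=t_0<t_1<\dots<t_k=T$,*
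$$2\,\mathrm{Reg}_T\ge\frac{(d-k+1)^2}{p_T}+\sum_{i=1}^k(t_i-t_{i-1})p_{t_i}-O(1).$$

*Proof.* Apply Lemma C.1 with $\partial=\nabla_\theta$. Here $s_t=x_t$ and $Z=0$. The posterior information is therefore $\mathcal I=\Sigma+B$, where $\Sigma$ is the scatter matrix and
$$B=\mathbb E[Q\mid\mathcal D]+\tfrac T{T+1}\bar x\bar x^\top\succeq0,\qquad\mathbb E\,\mathrm{Tr}B=O(1).$$
Taking $g=\theta-\hat\theta_T$ in the same lemma gives $\mathrm{Cov}(\theta\mid\mathcal D)\succeq\mathcal I^{-1}$.

Let $\Pi$ project onto the orthogonal complement of the vectors $\hat\theta_{t_i}-\hat\theta_T$. Its rank is at least $d-k+1$, and $(\mathrm{Tr}\,\Pi)^2\le\mathrm{Tr}(\Pi\mathcal I)\,\mathrm{Tr}\,\mathcal I^{-1}$. Cauchy–Schwarz then gives
$$\mathbb E\,\mathrm{Tr}(\Pi\Sigma)\ge(d-k+1)^2/p_T-O(1).$$
On the other hand,
$$\mathrm{Tr}(\Pi\Sigma)\le\sum_t\|\Pi(x_t-\hat\theta_T)\|^2\le\sum_i\sum_{t_{i-1}<t\le t_i}\|x_t-\hat\theta_{t_i}\|^2.$$
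For $t\le t_i$, orthogonality of the posterior mean gives $\mathbb E\|x_t-\hat\theta_{t_i}\|^2=\mathbb E\|x_t-\theta\|^2-p_{t_i}$. Summing proves the lemma. ∎

### D.2 Proof of Theorem 3.3

*Lower bound.* The claim is immediate if the Bayes regret exceeds $T$. Otherwise, Lemma D.1 with $k=1$ gives $2\,\mathrm{Reg}_T\ge d^2/p_T+Tp_T-O(1)$. The simple-regret constraint implies $p_T\le2\epsilon\le d/\sqrt T$. The function $p\mapsto d^2/p+Tp$ decreases on this range, so we may replace $p_T$ by $2\epsilon$.

*Upper bound.* Note that $(T/\kappa)^{2/3}=d/\epsilon_*$. By Proposition 4.1, (1), (2) and (4), Algorithm 2 has simple regret at most
$$\frac d{2J}\big(1+C_1(J\epsilon_*/d)^3+\delta_T\big),$$
where $C_1$ is universal and $0\le\delta_T\to0$ does not depend on $J$. Choose
$$J=\frac d{2\epsilon}\big(1+C_1(\epsilon_*/\epsilon)^3+\delta_T\big).$$
If the constant in the theorem is large enough, then $\sqrt T\le J\le d/\epsilon\le d/\epsilon_*$. So $J$ is admissible and the simple regret is at most $\epsilon$. By Proposition 4.1 and (3), the rounds up to the end of step $N$ cost at most $(1+o(1))dJ/2$. The remaining rounds cost at most $T\epsilon$. ∎

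### D.3 Proof of Theorem 3.4

*Lower bound.* Suppose that an algorithm has Bayes regret at most $(\alpha+o(1))\sqrt T$. Lemma D.1 with $k=1$ shows that $\ell=\liminf\sqrt Tp_T$ is positive and finite. Apply the lemma along a sequence attaining this limit, with $t_i=\lfloor Ti^2/k^2\rfloor$. This gives
$$2\alpha\ge\frac{(d-k+1)^2}\ell+\ell\sum_{i=1}^k\frac{2i-1}{ki}.$$
By the AM–GM inequality,
$$\alpha\ge(d-k+1)\sqrt{2-\frac{1+\log k}k}.$$
Take $k=\min\{d,\lceil\sqrt{d\log(2d)}\rceil\}$.

*Upper bound.* Fix a large $T_1$, query $0$ until round $T_1$, and let $T_{m+1}=\lceil T_m^{6/5}\rceil$. At the start of epoch $(T_m,T_{m+1}]$, launch a fresh copy of Algorithm 2 with $T=T_{m+1}$ and $J=2\sqrt T$. Run its bootstrapping stage immediately. This takes $o(T_m)$ rounds and costs $O(T_m^{2/5})=o(\sqrt{T_m})$.

Let $(j,z)$ be the current state of this copy. Let $(j',z')$ be the final state of the previous copy, with $j'=0$ in the first epoch. At time $t$, take another step of the current copy if $j+j'<\sqrt{2t}$. Otherwise query
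$$\frac{jz+j'z'}{j+j'}.$$
Discard any unfinished step at the end of an epoch. A safeguard affects only its own copy and leaves this deterministic schedule unchanged.

Conditionally on earlier epochs, Propositions 4.1 and 4.2 together with (4) give
$$\mathbb E(z-x^*)^\top H(z-x^*)\le\frac{d+o(1)}j,\qquad\|\mathbb Ez-x^*\|=o(j^{-1/2}),\qquad\|z-x^*\|_{L^3}=O(j^{-1/2}).$$
The same bounds hold for $(j',z')$ given its own past. The second bound makes the cross term in the weighted average negligible, and the third controls the Taylor remainder. A query at the average therefore has expected regret at most
$$\frac{d+o(1)}{2(j+j')}\le\frac{d+o(1)}{2\sqrt{2t}}.$$
Up to time $t$, these queries cost at most $(d/\sqrt2+o(1))\sqrt t$.

The schedule also ensures $j+j'\le(1+o(1))\sqrt{2t}$. By (3), the steps of the two latest copies cost at most $(d/\sqrt2+o(1))\sqrt t$. The steps of older copies and all bootstrapping stages cost $o(\sqrt t)$. Adding these contributions gives $(\sqrt2\,d+o(1))\sqrt t$. ∎
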